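# A Short Proof of Asymptotic Normality for Neighborhood Adaptive Estimators under Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In causal inference on a network, the distance over which treatments interfere is rarely known. Belloni, Fang and Volfovsky select this distance from the data, unit by unit, and show that the resulting augmented inverse probability weighted estimator of the direct effect on the treated is asymptotically normal. We give a short, elementary proof of their theorem. The fitted interference function is constant on the cells of an oracle partition, so it suffices to control one number per cell, its treatment imbalance. We control that number by revealing the treatments in a random order. The argument needs no enumeration of trees, no covering of interference functions and no decoupling through synthetic treatments. It also allows the candidate patterns to depend on the data.

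## 1. Introduction

When units are linked by a network, treating one of them can change the outcomes of others. A vaccine, for example, protects its recipient, the recipient's contacts, and perhaps their contacts in turn. To isolate the direct effect of treatment, one usually fixes in advance a summary of the treatments surrounding each unit (Manski, 2013; Aronow and Samii, 2017). This requires knowing how far interference travels.

Belloni, Fang and Volfovsky (2022), henceforth BFV, let the data choose the distance. They arrange local treatment patterns in a tree, prune the tree, and insert the fitted interference values $\hat f_i$ into an augmented inverse probability weighted (AIPW) estimator. Their main result, Theorem 4.3 of that paper, states that this estimator agrees to first order with one that knows the interference values $f_i$ and the propensity scores $e_i$. In particular, it is asymptotically normal.

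The difficulty lies in the sum
$$
\sum_{i=1}^n U_i\,(f_i-\hat f_i),\qquad U_i:=\frac{Z_i-e_i}{1-e_i}, \tag{1}
$$
where $Z_i$ is the treatment of unit $i$. This sum must be $o(\sqrt n)$, although each estimation error can be almost as large as $n^{-1/4}$. The $U_i$ are centered, but the same treatments also determine the patterns and enter the fit.

### 1.1. Recent work on estimated nuisance functions in networks

BFV bound (1) by a supremum over a class of functions. They bound the size of the selected tree, take a union bound over all pairs of trees of that size, discretize the functions carried by each pair, and apply McDiarmid's inequality to each discretized function. To make the union bound affordable, they generate the candidate patterns from synthetic treatments that are independent of the data. A separate maximal inequality for empirical processes handles the propensity score.

Two other approaches to terms like (1) are available. The first is cross-fitting, with the neighbors of the evaluation fold removed from the training sample (Emmenegger et al., 2025; Yu, Zhao and Liu, 2026). This changes the estimator and uses a known range of dependence. The second assumes that the learner is stable under resampling (Chen, Syrgkanis and Austern, 2022; Cao and Leung, 2025), which is not among the hypotheses of BFV. We know of no earlier proof of their theorem other than the original one.

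### 1.2. Our contribution

We avoid the function class altogether. Pruning stops no deeper than the oracle does, so $\hat f_i$ is constant on each oracle cell. Up to the approximation error, (1) is therefore a linear combination of the sums of $U_i$ over these cells. One exponential inequality, Lemma 4.2, bounds each such sum, and the Cauchy–Schwarz inequality combines the bounds.

Several ingredients come from BFV and are proved again here: the three-term decomposition of the error, the analysis of the pruning rule, the lower bound on cell sizes, and the device of charging a union bound only to patterns that occur. Their pruning analysis in turn follows Lepskii (1992) and Belloni and Oliveira (2017).

The proof of Lemma 4.2 adapts the method of Hoeffding (1963) and Janson (2004), in which a dependent sum is written as an average of simpler sums. We average over random orderings, as in the familiar proof of the Caro–Wei bound (Alon and Spencer, 2016). The resulting moment bound has the self-normalized form studied by de la Peña, Klass and Lai (2004). What we add is the reduction of (1) to cell imbalances and a bound on those imbalances in terms of realized neighborhood sizes.

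## 2. Setup

The network $G$ on $[n]=\{1,\dots,n\}$ is fixed. For each unit we observe covariates $X_i$, a treatment $Z_i\in\{0,1\}$ and an outcome $Y_i$. The following are Assumptions 3 and 6 of BFV, without a boundedness condition that we do not need.

**Assumption 1** (Treatments). Given $X_i$, the treatment $Z_i$ is independent of $(Z_{-i},X_{-i})$. Moreover, $e_i:=\mathbb P(Z_i=1\mid X_i)\in[c,1-c]$ for a constant $c>0$.

**Assumption 2** (Outcomes). We have $Y_i=Z_i\tau_i+f_i+\epsilon_i$, where the direct effect $\tau_i$ is a function of $X_i$ and the interference $f_i$ is a function of $Z_{-i}$. Given $(X_i,Z_i)$, the error $\epsilon_i$ is independent of $(Z_{-i},X_{-i},\epsilon_{-i})$, is centered and sub-Gaussian with parameter $\bar\sigma^2$, and has variance at least $\underline\sigma^2>0$.

Thus the treatments are independent given $X$, and the errors are independent given $(X,Z)$. With $N_1:=\sum_i Z_i$, the estimand is the average direct effect on the treated,
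$$
\tau:=\frac1{N_1}\sum_{i=1}^n Z_i\tau_i .
$$

For $0\le m\le n$, let $B_i(m)$ be the set of units within $m$ hops of $i$, including $i$. The *pattern* $g_i(m)$, written $\gamma_0(G_i^Z(m))$ by BFV, is a known summary of this neighborhood and its treatments, with the treatment of $i$ masked. We use two features of their construction.

* **(P1)** The possible patterns form a finite rooted tree, in which $g_i(m)$ has depth $m$ and, for $m\geq1$, parent $g_i(m-1)$.
* **(P2)** The pattern $g_i(m)$ depends only on the treatments of the units in $B_i(m)\setminus\{i\}$.

Write $\mathrm{par}(g)$ for the parent of $g$, and $g'\succeq g$ if $g'$ equals $g$ or descends from it. For a pattern $g$ of depth $m$, define its cell, its control units and its approximation error by
$$
\bar V_g:=\{i: g_i(m)=g\},\qquad V_g:=\{i\in\bar V_g: Z_i=0\},\qquad r(g):=\max_{i,j\in\bar V_g}|f_i-f_j| .
$$
By (P1), cells shrink as we descend the tree, and incomparable patterns have disjoint cells.

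## 3. Estimators

Let $\hat e_i=\hat e(X_i)$ estimate the propensity score, and write $w_i:=e_i/(1-e_i)$ and $\hat w_i:=\hat e_i/(1-\hat e_i)$. Note that $U_i=Z_i-(1-Z_i)w_i$ and $c\le|U_i|\le1/c$. The AIPW estimator and its infeasible counterpart are
$$
\hat\tau:=\frac1{N_1}\sum_{i=1}^n\{Z_i-(1-Z_i)\hat w_i\}(Y_i-\hat f_i),\qquad
\hat\tau^*:=\frac1{N_1}\sum_{i=1}^nU_i(Y_i-f_i).
$$

The values $\hat f_i$ are computed from a *candidate tree* $E$, that is, a set of patterns that contains the root and is closed under taking parents. Fix $\lambda>1$ and $\delta\in(0,1)$, and put $L:=\log(2n^2/\delta)$.

> **Algorithm 1** (The interference estimator of BFV).
>
> **Step 1.** Delete from $E$ the patterns with $V_g=\emptyset$. For the others, set
> $$\hat f(g):=\frac1{|V_g|}\sum_{j\in V_g}Y_j,\qquad \alpha(g):=\bar\sigma\sqrt{2L/|V_g|}.$$
> **Step 2.** Let $\widehat{\mathcal K}$ consist of the root and every other $g\in E$ for which some $g',g''\in E$, with $g'\succeq g$ and $g''\succeq\mathrm{par}(g)$, satisfy
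> $$|\hat f(g')-\hat f(g'')|>\lambda\{\alpha(g')+\alpha(g'')\}. \tag{2}$$
> **Step 3.** Let $\hat g_i$ be the deepest of $g_i(0),\dots,g_i(n)$ that lies in $\widehat{\mathcal K}$, and set $\hat f_i:=\hat f(\hat g_i)$.

From now on, $E$ denotes the tree left after Step 1. The theorem of BFV concerns the candidate tree generated by a vector of synthetic treatments. We allow any candidate tree, including one that depends on the data.

## 4. Theoretical Results

We state two lemmas and then the theorem. Their proofs are in Appendix A.

### 4.1. The pruning rule and the oracle inequality

For $g\in E$, let $\bar f(g):=|V_g|^{-1}\sum_{j\in V_g}f_j$. The first lemma describes what happens when the algorithm stops above or below a given pattern.

**Lemma 4.1.** *Under Assumption 2, with probability at least $1-2\delta/n$, we have $\max_i|\epsilon_i|\le\bar\sigma\sqrt{2L}$ and, for all $g\in E$ and $i\in\bar V_g$:*

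*(a) if $g\succeq\hat g_i$, then $|\hat f_i-\bar f(g)|\le3\lambda\alpha(g)$;*

*(b) otherwise, $(\lambda-1)\alpha(\hat g_i)<r(g)$ and $|\hat f_i-f_i|\le r(g)+\alpha(\hat g_i)$.*

In both cases $|\hat f_i-f_i|\le\frac{\lambda}{\lambda-1}r(g)+3\lambda\alpha(g)$. This recovers the oracle inequality of BFV (their Theorem 4.2).

### 4.2. Treatment balance within patterns

For a pattern $g$ of depth $m$, define its imbalance and its total neighborhood size by
$$
S_g:=\sum_{i\in\bar V_g}U_i,\qquad W_g:=\sum_{i\in\bar V_g}|B_i(m)| .
$$

**Lemma 4.2.** *Under Assumption 1, with probability at least $1-\delta/n$,*
$$
|S_g|\le\frac2c\sqrt{L\,W_g}\qquad\text{for every pattern } g .
$$

The lemma places no condition on the network. Only the units that actually display the pattern $g$ contribute to its bound.

### 4.3. Distributional results for the AIPW estimator

For a fixed pattern $g$ with $V_g\neq\emptyset$, the risk of estimating $f_i$ by $\hat f(g)$ is
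$$
R_i(g):=\mathbb E[(f_i-\hat f(g))^2\mid Z]\ \ge\ \mathrm{Var}(\hat f(g)\mid Z)\ \ge\ \underline\sigma^2/|V_g| . \tag{3}
$$
Let $\mathcal E$ be a nonrandom VC-type class. This means that, for some $A,\bar v\ge1$, every finitely supported probability measure $Q$ and every $\varepsilon\in(0,1]$, it is covered by at most $(A/\varepsilon)^{\bar v}$ balls of radius $\varepsilon$ in $L_2(Q)$. The remaining hypothesis is Assumption 7 of BFV.

**Assumption 3** (Nuisance functions). For a fixed positive sequence $\delta_n\to0$, the following hold with probability at least $1-\Delta_n$.

(i) We have $\hat e\in\mathcal E$, $\max_i\hat e_i\le1-\tilde c$ for a constant $\tilde c\in(0,1)$, and
$$
\frac1n\sum_{i=1}^n(\hat w_i-w_i)^2\le C_0\frac{\bar v\log n}{n}\le C_0\frac{\delta_n^2}{\bar v\log n}.
$$

(ii) There are oracle radii $m_i^*$, possibly random, whose patterns $g_i^*:=g_i(m_i^*)$ lie in $E$ and satisfy
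$$
\max_i r(g_i^*)\le\frac{\bar\sigma\delta_n}{\sqrt n},\qquad
\max_i R_i(g_i^*)\le\frac{\bar\sigma^2\delta_n^2}{(1+D_n)\sqrt n\,\log n},
$$
where $D_n:=\max_j|\{i: j\in B_i(m_i^*)\}|$.

We need $D_n$ only at the realized assignment. As in the theorem of BFV, $\Delta_n$ is counted once. If (i) and (ii) are given separate exceptional events, it should be read as the sum of their probabilities.

As in their proof, we take $\delta\ge n^{-a}$ for a constant $a$, so that $L\le C\log n$. Throughout, $C$ denotes constants that depend only on $c,\tilde c,\lambda,a,A,C_0$ and $\bar\sigma/\underline\sigma$.

**Theorem 4.3.** *Let Assumptions 1–3 hold, with any candidate tree. For all large $n$, with probability at least $1-\Delta_n-5\delta/n\ge1-\Delta_n-\delta$,*
$$
|\hat\tau-\hat\tau^*|\le C\bar\sigma\delta_n n^{-1/2}.
$$
*Consequently, as $n\to\infty$ with $\Delta_n\to0$,*
$$
\sqrt{N_1}\,\Sigma_n^{-1/2}(\hat\tau-\tau)\xrightarrow{d}N(0,1),
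$$
*where*
$$
\Sigma_n:=\frac1{N_1}\sum_{i=1}^n\mathbb E\big[\{Z_i(Y_i-\tau_i-f_i)-(1-Z_i)w_i(Y_i-f_i)\}^2\mid Z_i,X_i\big].
$$

Taking the candidate tree generated by synthetic treatments gives Theorem 4.3 of BFV.

## 5. Additional Discussion

The proof yields two extensions with no further work. First, synthetic treatments are not needed for the distributional result. The candidate tree may consist of the observed patterns, or of patterns simulated from a propensity score fitted on the full sample, provided that Assumption 3 holds for that tree.

Second, the risk bound in Assumption 3(ii) is used only to obtain (6) below. It can therefore be relaxed to
$$
\max_iR_i(g_i^*)\le\frac{\bar\sigma^2\delta_n}{\sqrt{n\bar D_n}\,\log n},\qquad \bar D_n:=\frac1n\sum_{i=1}^n|B_i(m_i^*)| .
$$
Counting the pairs $(i,j)$ with $j\in B_i(m_i^*)$ in two ways shows that $1\le\bar D_n\le D_n$. When all oracle radii equal one, the square root of the average degree takes the place of the maximum degree. This is a substantial relaxation for networks with hubs.

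## Appendix A. Proofs for Section 4

We use three classical facts.

* *Hoeffding's lemma* (Hoeffding, 1963). A centered variable $\xi$ with values in an interval of length $\ell$ satisfies $\mathbb E\exp(u\xi)\le\exp(u^2\ell^2/8)$ for all real $u$.
* *The sub-Gaussian tail bound.* If $\mathbb E\exp(u\xi)\le\exp(u^2s^2/2)$ for all real $u$, then $\mathbb P(|\xi|>s\sqrt{2x})\le2\exp(-x)$ for $x>0$. In particular, $\mathbb E|\xi|^3\le Cs^3$.
* *The Berry–Esseen inequality* (Petrov, 1975, Chapter V). If the $\xi_i$ are independent and centered with $\sum_i\mathbb E\xi_i^2=1$, then the distribution function of $\sum_i\xi_i$ is uniformly within $C\sum_i\mathbb E|\xi_i|^3$ of the standard normal one.

### A.1. Proofs for Sections 4.1 and 4.2

**Proof of Lemma 4.1.** Condition on $(X,Z)$, and consider the family consisting of the singletons and the nonempty sets $V_g$. Any two of its members are nested or disjoint, so it has fewer than $2n$ distinct members. By the tail bound, outside an event of probability $2n\cdot2\exp(-L)=2\delta/n$, every member $V$ satisfies $|\sum_{j\in V}\epsilon_j|\le\bar\sigma\sqrt{2L|V|}$. This gives the bound on $\max_i|\epsilon_i|$, and also
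$$
|\hat f(g)-\bar f(g)|\le\alpha(g)\qquad\text{for all }g\in E. \tag{4}
$$

(a) If $\hat g_i=g$, use (4). Otherwise, the child of $\hat g_i$ on the path to $g$ lies in $E\setminus\widehat{\mathcal K}$, so (2) fails for the pair $(g,\hat g_i)$. Since $\alpha(\hat g_i)\le\alpha(g)$, we get $|\hat f_i-\hat f(g)|\le2\lambda\alpha(g)$. Adding (4) proves the claim.

(b) Both $g$ and $\hat g_i$ lie on the path of unit $i$, so here $\mathrm{par}(\hat g_i)\succeq g$. As $\hat g_i$ was selected, (2) holds for some $g'\succeq\hat g_i$ and $g''\succeq g$. Both $\bar f(g')$ and $\bar f(g'')$ are averages over subsets of $\bar V_g$, so (4) gives
$$
\lambda\{\alpha(g')+\alpha(g'')\}<r(g)+\alpha(g')+\alpha(g'').
$$
The first claim follows because $\alpha(\hat g_i)\le\alpha(g')$. The second follows from (4) at $\hat g_i$ and $|\bar f(\hat g_i)-f_i|\le r(g)$. ∎

**Proof of Lemma 4.2.** Condition on $X$. Fix a pattern $g$ of depth $m$ and a real number $t$. We first show that
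$$
M_g(t):=\exp\Big(tS_g-\frac{t^2W_g}{8c^2}\Big)\qquad\text{satisfies}\qquad\mathbb E\,M_g(t)\le1. \tag{5}
$$
Let $\pi$ be a uniformly random ordering of the units, independent of the data. Put $d_i:=|B_i(m)|$ and
$$
u_i:=t\,d_i\,1\{i\in\bar V_g\}\,1\{i\text{ is the last unit of }B_i(m)\text{ under }\pi\},\qquad
\Lambda:=\sum_{i=1}^n\Big(u_iU_i-\frac{u_i^2}{8c^2}\Big).
$$
For fixed $\pi$, property (P2) shows that $u_i$ depends only on the treatments of units that precede $i$. Each $U_i$ is centered and ranges over an interval of length $1/(1-e_i)\le1/c$. Integrating out the treatments from last to first with Hoeffding's lemma gives $\mathbb E[\exp\Lambda\mid\pi]\le1$.

On the other hand, $i$ is last in $B_i(m)$ with probability $1/d_i$. Hence $\mathbb E[\Lambda\mid Z]=tS_g-t^2W_g/(8c^2)$, and Jensen's inequality gives (5).

When $\bar V_g$ is empty, $M_g(t)=1$. Subtracting the contribution of this event from (5) leaves
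$$
\mathbb E\big[M_g(t)\,1\{\bar V_g\neq\emptyset\}\big]\le\mathbb P(\bar V_g\ne\emptyset).
$$
If the asserted bound fails at $g$, then $\bar V_g\ne\emptyset$ and $W_g=k$ for some $k\in[n^2]$. In that case $M_g(t)>\exp(8L)$ for one of $t=\pm8c\sqrt{L/k}$. Apply Markov's inequality to each of these $2n^2$ values of $t$ and to each $g$. At most $n^2+1$ patterns occur under any one assignment, so the probability of a failure is at most
$$
2n^2\exp(-8L)\sum_g\mathbb P(\bar V_g\neq\emptyset)\le2n^2(n^2+1)\exp(-8L)\le\delta/n. \qquad ∎
$$

### A.2. Proof for Section 4.3

**Proof of Theorem 4.3.** Take $n$ large enough that $\delta_n\le\min\{1,(\lambda-1)\sqrt{2L}\}$. The bounds below hold on the intersection of the events of Assumption 3, Lemma 4.1 and Lemma 4.2 with two further events introduced in Steps 3 and 4.

Let $h_i:=(1-Z_i)(\hat w_i-w_i)$. Since $h_iZ_i=0$,
$$
N_1(\hat\tau-\hat\tau^*)=\underbrace{\sum_iU_i(f_i-\hat f_i)}_{(I)}-\underbrace{\sum_ih_i\epsilon_i}_{(II)}-\underbrace{\sum_ih_i(f_i-\hat f_i)}_{(III)} .
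$$
We bound each term by $C\bar\sigma\delta_n\sqrt n$.

*Step 1: The fit is constant on oracle cells.* Let $\mathcal P$ consist of the members of $\{g_1^*,\dots,g_n^*\}$ that have no proper ancestor in this set. The cells $\bar V_g$, $g\in\mathcal P$, partition $[n]$, and $g_i^*\succeq g$ whenever $i\in\bar V_g$. With $N:=\min_{g\in\mathcal P}|V_g|$ and $\bar D_n=n^{-1}\sum_i|B_i(m_i^*)|$, it follows that
$$
|\mathcal P|\le n/N,\qquad\sum_{g\in\mathcal P}W_g\le n\bar D_n .
$$
Put $\rho:=\sqrt{L/N}$. By (3) and Assumption 3(ii), $\rho^2\le C\delta_n^2/\{(1+D_n)\sqrt n\}$. Since $1\le\bar D_n\le D_n$, this implies
$$
n\rho^2\le n\rho^2\sqrt{\bar D_n}\le C\delta_n\sqrt n . \tag{6}
$$

Let $g\in\mathcal P$ and $i\in\bar V_g$. Case (b) of Lemma 4.1 cannot occur, because
$$
(\lambda-1)\alpha(\hat g_i)\ge(\lambda-1)\bar\sigma\sqrt{2L/n}\ge\bar\sigma\delta_n/\sqrt n\ge r(g).
$$
So $\hat g_i$ is the deepest member of $\widehat{\mathcal K}$ on the path from the root to $g$, and it is the same for all $i\in\bar V_g$. We may therefore define $a_g:=\bar f(g)-\hat f_i$ and $b_i:=f_i-\bar f(g)$. By case (a) and the bound on $r(g)$,
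$$
f_i-\hat f_i=a_g+b_i,\qquad|a_g|\le C\bar\sigma\rho,\qquad|b_i|\le\bar\sigma\delta_n/\sqrt n . \tag{7}
$$

*Step 2: Bound on (I).* Lemma 4.2 and the Cauchy–Schwarz inequality give
$$
\sum_{g\in\mathcal P}|S_g|\le\frac2c\Big(L\,|\mathcal P|\sum_{g\in\mathcal P}W_g\Big)^{1/2}\le\frac2c\,n\rho\sqrt{\bar D_n}.
$$
Hence, by (7) and (6),
$$
|(I)|=\Big|\sum_{g\in\mathcal P}a_gS_g+\sum_iU_ib_i\Big|\le C\bar\sigma\, n\rho^2\sqrt{\bar D_n}+\frac{\bar\sigma\delta_n\sqrt n}{c}\le C\bar\sigma\delta_n\sqrt n .
$$

*Step 3: Bounds on (II) and (III).* Let $q:=\bar v\log n$, so that $L\le Cq$, and let $\|\cdot\|$ be the Euclidean norm. Assumption 3(i) says that $\|h\|^2\le C_0q$ and $q\le\delta_n\sqrt n$. By (7) and (6), $\sum_i(f_i-\hat f_i)^2\le C\bar\sigma^2\delta_n\sqrt n$. The Cauchy–Schwarz inequality gives $|(III)|\le C\bar\sigma\delta_n\sqrt n$.

For (II), let $\mathcal H$ be the set of all vectors $h$ that arise as $\hat e$ ranges over the functions satisfying the conditions in Assumption 3(i). This set is determined by $(X,Z)$. Cover $\mathcal E$ by balls of radius $\tilde c^2/(2n)$ in the empirical $L_2$ norm, and choose one such function from each ball that contains one. The map $x\mapsto x/(1-x)$ is $\tilde c^{-2}$-Lipschitz for $x\le1-\tilde c$. We thus obtain a Euclidean $n^{-1/2}$-net $\mathcal N\subseteq\mathcal H$ with $\log|\mathcal N|\le Cq$.

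Apply the tail bound conditionally on $(X,Z)$. Outside an event of probability $2\exp(-L)\le\delta/n$,
$$
\max_{v\in\mathcal N}|\langle v,\epsilon\rangle|\le\bar\sigma\sqrt{2C_0q\,(L+\log|\mathcal N|)}\le C\bar\sigma q .
$$
Replacing $h$ by its nearest point in $\mathcal N$ changes (II) by at most $n^{-1/2}\|\epsilon\|\le\max_i|\epsilon_i|\le\bar\sigma\sqrt{2L}$. Therefore $|(II)|\le C\bar\sigma q\le C\bar\sigma\delta_n\sqrt n$.

*Step 4: Conclusion.* By Hoeffding's lemma and the tail bound, $N_1\ge cn/2$ outside an event of probability $2\exp(-c^2n/2)$, which is at most $\delta/n$ for large $n$. Dividing by $N_1$ proves the first assertion. The exceptional events have total probability at most $\Delta_n+5\delta/n$.

For the second assertion, Assumption 2 gives $U_i(Y_i-f_i)=Z_i\tau_i+U_i\epsilon_i$. Hence
$$
N_1(\hat\tau^*-\tau)=\sum_iU_i\epsilon_i,\qquad s_n^2:=N_1\Sigma_n=\sum_iU_i^2\,\mathbb E[\epsilon_i^2\mid X_i,Z_i]\ge nc^2\underline\sigma^2,
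$$
and
$$
\sqrt{N_1}\,\Sigma_n^{-1/2}(\hat\tau-\tau)=\frac1{s_n}\sum_iU_i\epsilon_i+\frac{(I)-(II)-(III)}{s_n}.
$$
With probability tending to one, the last term is at most $C\delta_n$ in absolute value. Given $(X,Z)$, the variables $U_i\epsilon_i/s_n$ are independent and centered, their variances sum to one, and their third absolute moments sum to at most $Cn^{-1/2}$. The Berry–Esseen inequality, averaged over $(X,Z)$, shows that their sum converges in law to $N(0,1)$. Slutsky's lemma completes the proof. ∎
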